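\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}

\def\bbR{\mathbb{R}}
\def\bbH{\mathbb{H}}
\def\Vor{\mathrm{Vor}}
\def\KL{\mathrm{KL}}
\def\FR{\mathrm{FR}}
\def\Flat{\mathrm{flat}}
\def\arccosh{\mathrm{arccosh}}
\def\dx{\,\mathrm{d}x}
\def\dt{\,\mathrm{d}t}
\def\dr{\,\mathrm{d}r}

\title{On harmonic means and the Voronoi diagrams of Cauchy distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Nielsen's theorem that the Fisher-Rao distance, the chi square
divergence and the Kullback-Leibler divergence induce the same hyperbolic Voronoi diagram on
the Cauchy family. It rests on one algebraic fact: a weighted harmonic mean of two Cauchy
densities is a multiple of a third one, and the multiplier decreases with the hyperbolic
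distance. The only integral over the sample space whose value is needed as an input is the
total mass of a Cauchy density. No change of variable, group action, contour integral or
closed form of the Kullback-Leibler divergence is used. We also recover the Fisher
orthogonality of the Delaunay complex and the two Voronoi diagrams of the flat divergence.
\end{abstract}

\section{Introduction}

Let $p_{\lambda_1},\ldots,p_{\lambda_n}$ be distinct members of the {\em Cauchy family}
\begin{equation}
p_\lambda(x):=\frac{s}{\pi(s^2+(x-l)^2)},\qquad \lambda=(l,s)\in\bbH:=\bbR\times(0,\infty).
\end{equation}
A dissimilarity $D$ assigns to each of these {\em generators} a {\em Voronoi cell}
\begin{equation}
\Vor_D(p_{\lambda_i}):=\left\{\lambda\in\bbH\ :\
D[p_{\lambda_i}:p_\lambda]\leq D[p_{\lambda_j}:p_\lambda]\mbox{ for all } j\right\},
\end{equation}
and a {\em dual cell} $\Vor^*_D(p_{\lambda_i})$, defined with the arguments of $D$ exchanged.
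We are concerned with the {\em Kullback-Leibler} (KL) divergence and the Neyman and Pearson
{\em chi square} divergences,
\begin{equation}
D_\KL[p:q]:=\int p\log\frac{p}{q}\dx,\qquad
D_{\chi^2_N}[p:q]:=\int\frac{(p-q)^2}{q}\dx=:D_{\chi^2_P}[q:p],
\end{equation}
and with the {\em Fisher-Rao distance} $\rho_\FR$, i.e., the geodesic distance of the Fisher
metric $g_\lambda(v,v):=\int(\partial_v\log p_\lambda)^2p_\lambda\dx$.
All integrals in $x$ are over $\bbR$.

The upper plane $\bbH$ also carries the {\em Poincar\'e metric}
$(\mathrm{d}l^2+\mathrm{d}s^2)/s^2$. We use two textbook facts about
it~\cite[\S7.2--7.3]{Beardon}. Its geodesics lie on Euclidean circles or lines, and its
distance is
\begin{equation}\label{eq:delta}
\rho_P(\lambda_1,\lambda_2)=\arccosh\left(1+\delta(\lambda_1,\lambda_2)\right),\qquad
\delta(\lambda_1,\lambda_2):=\frac{(l_1-l_2)^2+(s_1-s_2)^2}{2s_1s_2}.
\end{equation}

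Nielsen~\cite[Theorem~5]{Nielsen2020} proved that the Voronoi diagrams of the statistical
dissimilarities above all equal the {\em hyperbolic Voronoi diagram}, that of $\rho_P$.
The work consists in showing that each dissimilarity is a strictly increasing function of
$\delta$, and the hard case is the KL divergence. In~\cite{Nielsen2020} this case is settled
by quoting a formula that Chyzak and Nielsen~\cite{CN} obtained by computer-assisted creative
telescoping.

Proofs by hand have appeared since. Nielsen and Okamura~\cite[Appendices~C and~D]{NO} evaluate
the KL divergence by contour integration of complex logarithms, and treat the chi square
divergence separately. They also report a proof by Simon, based on the L\'evy-Khintchine
formula, a potential formula and the Frullani integral~\cite[Remark~19]{NO}.
Two other approaches have the merit of covering general $f$-divergences, which we do not
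attempt here. The first~\cite[Theorems~2 and~3]{NO} proves invariance under
$\mathrm{SL}(2,\bbR)$, invokes McCullagh's maximal invariant (see~\cite{McCullagh}), and then
gets monotonicity by differentiating under the integral sign. The second, due to
Verd\'u~\cite[Theorem~10]{Verdu}, transfers the integral to the circle. For the KL divergence
it leads to $\frac1\pi\int_0^\pi\log(\zeta+\sqrt{\zeta^2-1}\cos\theta)\,\mathrm{d}\theta$ with
$\zeta=1+\delta$. This integrand is not monotone in $\zeta$ for every $\theta$, so the integral
still has to be evaluated or analyzed.

Our proof replaces these steps by the computation of the discriminant of a quadratic
polynomial. Its two ingredients have precedents. Nielsen used the closure of Cauchy
{\em scale} families under normalized harmonic means to bound Bayes errors~\cite{Nielsen2014}
and to compute a harmonic Jensen-Shannon divergence~\cite{Nielsen2019}, and the case
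$t=\frac12$ of our Lemma~\ref{lem:harmonic} amounts to the formula for the Le~Cam divergence
in~\cite[\S2.4.2]{NO}. It is also known that the KL divergence is an integral of skewed chi
square (Gy\"orfi-Vajda) divergences; see~\cite[Corollaries~1 and~2]{NS}, \cite{Melbourne} and
the references therein. Our contribution is to combine the two. Both are proved below.

We proceed as follows. Section~\ref{sec:IG} computes the mass of a harmonic mean
(\S\ref{sec:harmonic}), and reads off from it the two divergences (\S\ref{sec:div}) and then the
Fisher-Rao distance (\S\ref{sec:FR}). Section~\ref{sec:Vor} deduces the coincidence of the
diagrams (Theorem~\ref{thm:main}) and the companion statements of~\cite{Nielsen2020} on
orthogonality (Theorem~\ref{thm:ortho}) and on the flat divergence (\S\ref{sec:flat}).
Section~\ref{sec:concl} summarizes the argument. Appendix~\ref{sec:app}, on which nothing else
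depends, treats the metrization of the KL divergence.

\section{Information geometry of the Cauchy family from harmonic means}\label{sec:IG}

Fix two Cauchy densities $p=p_{\lambda_1}$ and $q=p_{\lambda_2}$, and write
$\delta=\delta(\lambda_1,\lambda_2)$. For $0<t<1$, their weighted {\em arithmetic} and
{\em harmonic means} are the functions of $x$
\begin{equation}
A_t:=(1-t)p+tq,\qquad H_t:=\left(\frac{1-t}{p}+\frac{t}{q}\right)^{-1}.
\end{equation}

\subsection{Harmonic means of Cauchy densities}\label{sec:harmonic}

The arithmetic mean has mass one. The mass of the harmonic mean records $\delta$:

\begin{Lemma}\label{lem:harmonic}
We have $\displaystyle\int H_t\dx=\frac{1}{\sqrt{1+2t(1-t)\delta}}$.
\end{Lemma}

\begin{proof}
The reciprocals of the Cauchy densities are exactly the polynomials $\pi(ax^2-2bx+c)$ with
$a>0$ and $ac-b^2=1$, through $(a,b,c)=\frac1s(1,\,l,\,l^2+s^2)$.
The coefficients of $1/p$ and $1/q$ satisfy
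\begin{equation}
a_1c_2+a_2c_1-2b_1b_2=\frac{(l_1-l_2)^2+s_1^2+s_2^2}{s_1s_2}=2+2\delta.
\end{equation}
The polynomial $1/H_t$ has coefficients $(a,b,c)=(1-t)(a_1,b_1,c_1)+t(a_2,b_2,c_2)$, so $a>0$ and
\begin{equation}
ac-b^2=(1-t)^2+t^2+t(1-t)(2+2\delta)=1+2t(1-t)\delta.
\end{equation}
Hence $\sqrt{1+2t(1-t)\delta}\;H_t$ is a Cauchy density, and it has mass one.
\end{proof}

\subsection{The chi square and Kullback-Leibler divergences}\label{sec:div}

Both divergences come from the {\em gap} between the two means. By Lemma~\ref{lem:harmonic},
\begin{equation}\label{eq:gap}
\int\frac{A_t-H_t}{t}\dx=G_t(\delta),\qquad\mbox{where}\quad
G_t(\delta):=\frac1t\left(1-\frac{1}{\sqrt{1+2t(1-t)\delta}}\right).
\end{equation}

\begin{Proposition}\label{prop:div}
We have $D_{\chi^2_N}[p:q]=D_{\chi^2_P}[p:q]=\delta$ and $D_\KL[p:q]=\int_0^1G_t(\delta)\dt$.
The last integral is a finite and strictly increasing function of $\delta\geq0$.
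\end{Proposition}

\begin{proof}
Put $m_t:=tp+(1-t)q$. Since $H_tm_t=pq$ and $A_tm_t=pq+t(1-t)(p-q)^2$, we have at every $x$
\begin{equation}\label{eq:pointwise}
\frac{A_t-H_t}{t}\ =\ \frac{(1-t)(p-q)^2}{m_t}\ =\
\frac{\partial}{\partial t}\left(p\log m_t-m_t\right),
\end{equation}
where the second equality uses $p-m_t=(1-t)(p-q)$.

The middle term equals $(p-q)^2/(q+\frac{t}{1-t}p)$. It is non-negative and increases to
$(p-q)^2/q$ as $t\downarrow0$. By monotone convergence,
$D_{\chi^2_N}[p:q]=\lim_{t\downarrow0}G_t(\delta)=\delta$. The Pearson case follows since
$\delta$ is symmetric.

The integral of Eq.~\ref{eq:pointwise} over $t\in(0,1)$ is $p\log\frac pq-p+q$.
Integrating over $x$ and applying Tonelli's theorem gives $D_\KL[p:q]=\int_0^1G_t(\delta)\dt$.
Finally, each $G_t$ is strictly increasing, and $0\leq G_t(\delta)\leq\delta$ because
$(1+2y)^{-1/2}\geq1-y$ for $y\geq 0$.
\end{proof}

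From now on, $D_{\chi^2}$ stands for either chi square divergence.

\subsection{The Fisher-Rao distance}\label{sec:FR}

The Fisher metric of the Cauchy family is classical~\cite{Mitchell}. Since it is the
quadratic part of the chi square divergence, we get it without further integration:

\begin{Proposition}\label{prop:FR}
The Fisher metric is half the Poincar\'e metric. Hence
$\rho_\FR[p,q]=\frac{1}{\sqrt2}\arccosh(1+\delta)$.
\end{Proposition}

\begin{proof}
For $v=(v_1,v_2)\in\bbR^2$ and small $\epsilon\neq0$, Proposition~\ref{prop:div} gives
\begin{equation}
\int\left(\frac{p_{\lambda+\epsilon v}/p_\lambda-1}{\epsilon}\right)^2p_\lambda\dx
=\frac{\delta(\lambda+\epsilon v,\lambda)}{\epsilon^2}
=\frac{v_1^2+v_2^2}{2s(s+\epsilon v_2)}.
\end{equation}
The scores $\partial_l\log p_\lambda=\frac{2(x-l)}{s^2+(x-l)^2}$ and
$\partial_s\log p_\lambda=\frac1s-\frac{2s}{s^2+(x-l)^2}$ are at most $\frac1s$ in absolute
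value. So $p_{\lambda+\epsilon v}/p_\lambda=1+O(\epsilon)$ uniformly in $x$, and bounded
convergence yields $g_\lambda(v,v)=(v_1^2+v_2^2)/(2s^2)$. The distance follows from
Eq.~\ref{eq:delta}.
\end{proof}

\section{Cauchy Voronoi diagrams and their Delaunay complexes}\label{sec:Vor}

\subsection{The hyperbolic diagram}

We can now prove the main theorem of~\cite{Nielsen2020}:

\begin{Theorem}[{\cite[Theorem~5]{Nielsen2020}}]\label{thm:main}
For every finite set of Cauchy generators, every $D\in\{\rho_\FR,D_{\chi^2},D_\KL,\sqrt{D_\KL}\}$
and every $i$, we have
\begin{equation}
\Vor_D(p_{\lambda_i})=\Vor_D^*(p_{\lambda_i})=
\left\{\lambda\in\bbH\ :\ \rho_P(\lambda_i,\lambda)\leq\rho_P(\lambda_j,\lambda)
\mbox{ for all } j\right\}.
\end{equation}
\end{Theorem}

\begin{proof}
By Eq.~\ref{eq:delta} and Propositions~\ref{prop:div} and~\ref{prop:FR}, both $\rho_P$ and $D$
are strictly increasing functions of the symmetric quantity $\delta$. Thus all three sets are
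defined by the inequalities $\delta(\lambda_i,\lambda)\leq\delta(\lambda_j,\lambda)$.
\end{proof}

The {\em Delaunay complex} joins two generators by a geodesic segment when their cells are
adjacent. The common boundary of these cells lies on the {\em bisector}, the set of points
equidistant from the two generators. Orthogonality is then the classical property of the
{\em circles of Apollonius}:

\begin{Theorem}[{\cite[Theorem~6]{Nielsen2020}}]\label{thm:ortho}
Each Delaunay edge meets the bisector of its endpoints exactly once, and at a right angle for
the Fisher metric.
\end{Theorem}

\begin{proof}
Write $z=l+\mathrm{i}s$, and let $z_1,z_2$ be the endpoints. By Eq.~\ref{eq:delta}, the
bisector has equation $|w|=\sqrt{s_1/s_2}$ in the conformal coordinate $w=(z-z_1)/(z-z_2)$.
The edge is a circular arc or a line segment from $z_1$ to $z_2$, so in this coordinate it is
a ray from $0$ to $\infty$. Such a ray meets a circle centered at $0$ once, orthogonally.
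By Proposition~\ref{prop:FR}, Fisher angles equal Euclidean angles.
\end{proof}

\subsection{The two diagrams of the flat divergence}\label{sec:flat}

The {\em flat divergence} of~\cite{Nielsen2020} is
$D_\Flat[p:q]:=D_{\chi^2_P}[p:q]/\int q^2\dx$. By scaling, $\int p_{l,s}^2\dx=1/(Cs)$ for some
constant $C>0$, so Proposition~\ref{prop:div} gives
\begin{equation}
D_\Flat[p_{\lambda_i}:p_\lambda]=Cs\,\delta(\lambda_i,\lambda),\qquad
D_\Flat[p_\lambda:p_{\lambda_i}]=\frac{C}{2s}\,\|\lambda-\lambda_i\|_2^2.
\end{equation}
The prefactors do not depend on $i$. Therefore $\Vor_{D_\Flat}$ is the hyperbolic diagram and
$\Vor^*_{D_\Flat}$ is the Euclidean one, as found in~\cite[\S4.2]{Nielsen2020}.

\section{Conclusion}\label{sec:concl}

The reciprocals of Cauchy densities are quadratic polynomials, and $1+\delta$ is the polar
form of $ac-b^2$ evaluated on two of them. This determines the gap $G_t(\delta)$ between the
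arithmetic and harmonic means of two densities. Table~\ref{tab:summary} shows how each
dissimilarity arises from this gap. In particular, the KL divergence is an average of
increasing functions of $\delta$, so its Voronoi diagram can be identified without knowing
its value.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
Dissimilarity & Obtained as & Increasing function of $\delta$\\ \hline
$D_{\chi^2}$ & limit of the gap at $t=0$ & $\delta$\\
$D_\KL$ & average of the gap over $t$ & $\int_0^1G_t(\delta)\dt$\\
$\rho_\FR$ & geodesic distance of the quadratic part of $D_{\chi^2}$ &
$\frac{1}{\sqrt2}\arccosh(1+\delta)$\\ \hline
\end{tabular}
\caption{The three dissimilarities in terms of the gap of Eq.~\ref{eq:gap}.}
\label{tab:summary}
\end{table}

\appendix

\section{Closed form and metrization of the Kullback-Leibler divergence}\label{sec:app}

Although we did not need it, the formula of~\cite{CN} follows from
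Proposition~\ref{prop:div}. Let $W:=\sqrt{1+2t(1-t)\delta}$. Then
$(W-1)(1+t\delta+W)=t\delta(W+1-2t)$, and so
\begin{equation}
\frac{\partial}{\partial t}\log(1+t\delta+W)=\frac{\delta(W+1-2t)}{W(1+t\delta+W)}
=\frac{W-1}{tW}=G_t(\delta).
\end{equation}
Since $W=1$ at $t=0$ and at $t=1$, we get
\begin{equation}\label{eq:closed}
D_\KL[p_{\lambda_1}:p_{\lambda_2}]=\log\left(1+\frac\delta2\right)
=\log\frac{(s_1+s_2)^2+(l_1-l_2)^2}{4s_1s_2}.
\end{equation}

Theorems~3 and~4 of~\cite{Nielsen2020} state that $\sqrt{D_\KL}$ is a metric, and that it is
Hilbertian on scale families. Both are contained in the next statement. For the Hilbertian
property on the whole family see~\cite[Appendix~G]{NO}, and see~\cite{FH} for invariant
Hilbertian distances on hyperbolic spaces. Like Simon's argument mentioned in the
introduction, our proof uses the Frullani integral.

\begin{Proposition}
The function $\sqrt{D_\KL}$ is a Hilbertian metric on the Cauchy family.
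\end{Proposition}

\begin{proof}
For $r>0$ let $\phi_\lambda(r):=e^{-(s-\mathrm{i}l)r}$, the characteristic function of
$p_\lambda$. With $\gamma:=s_1+s_2-\mathrm{i}(l_1-l_2)$, we have
$|\phi_{\lambda_1}-\phi_{\lambda_2}|^2=e^{-2s_1r}+e^{-2s_2r}-2\,\mathrm{Re}\,e^{-\gamma r}$.
The Frullani formula $\int_0^\infty(e^{-r}-e^{-ur})\frac{\dr}{r}=\log u$ holds for
$\mathrm{Re}\,u>0$, since both sides vanish at $u=1$ and have derivative $1/u$.
Applying it to $u=2s_1$, $2s_2$ and $\gamma$, and using Eq.~\ref{eq:closed}, we find
\begin{equation}
\int_0^\infty|\phi_{\lambda_1}(r)-\phi_{\lambda_2}(r)|^2\,\frac{\dr}{r}
=\log\frac{|\gamma|^2}{4s_1s_2}=D_\KL[p_{\lambda_1}:p_{\lambda_2}].
\end{equation}
Thus the injective map $\lambda\mapsto\phi_\lambda-\phi_{(0,1)}$ is an isometric embedding
into $L^2((0,\infty),\mathrm{d}r/r)$.
\end{proof}

\end{document}
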